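\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\AltReg}{\operatorname{Reg}^{\mathrm{alt}}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\title{A Short Proof of the Minimax Alternating Regret\\ for Experts and Online Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang and, independently, Tao and Zheng recently determined the minimax alternating regret. It is $\Theta(\log d)$ for $d$ experts, and $\Theta(d\log(1+T/d))$ for online convex optimization (OCO) with bounded losses in dimension $d\ge2$. We give a simpler, self-contained proof of both rates, with no additional assumptions and no loss in the constants.

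For the upper bounds, the learner plays $3q'-2q$, where $q$ and $q'$ are ordinary Hedge distributions half a step apart. The analysis comes down to the fact that distributions within a factor $4/3$ of each other have variances within the same factor. For the OCO lower bound, the adversary maintains arcs of the unit circle on which all past losses vanish. The comparator then pays nothing, and one lemma with two cases gives the bound for every dimension and horizon.
\end{abstract}

\section{Introduction}\label{sec:intro}

Alternating regret charges an online learner twice for each loss function: at the action taken before the loss is seen, and at the action taken just after. It governs the convergence to equilibrium of two players who update in turn \cite{WTP22,CCK23,HLLZ25}. Cevher et al.~\cite{CCK23} discovered that it can be $o(\sqrt T)$ against an arbitrary adversary. Hait et al.~\cite{HLLZ25} then obtained $\order(T^{1/3}\log^{2/3}d)$ for $d$ experts and $\order((d\log T)^{2/3}T^{1/3})$ for online convex optimization (OCO) in dimension $d$.

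The optimal rates were found by Zhang~\cite{Zha26} and by Tao and Zheng~\cite{TZ26}. Each paper modifies the potential of Hedge by a quadratic term and works out the curvature of the result. Each also builds a multiscale instance on the disk. This leaves a natural question:

\begin{center}
\emph{Do the optimal rates follow from standard facts about Hedge and elementary plane geometry?}
\end{center}

\paragraph{Contributions.}
We show that they do, by proving the main theorem of \cite{Zha26} in the following explicit form.

\begin{theorem}\label{thm:main}
Let $d\ge2$ and $T\ge1$, and let losses take values in $[-1,1]$.
\begin{enumerate}
\item If $T\ge\log_2d$, the minimax alternating regret for $d$ experts lies between $\lfloor\log_2d\rfloor$ and $7\log d$.
\item For convex losses, the minimax alternating regret on the worst $d$-dimensional compact convex set lies between $\frac1{90}\,d\log(1+\frac Td)$ and $11\,d\log(1+\frac Td)$.
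\end{enumerate}
The upper bounds are attained against adaptive adversaries by deterministic learners that do not know $T$. The lower bounds hold for randomized learners and oblivious loss sequences.
\end{theorem}

The rates are not new. Our contribution is two short arguments that replace the difficult parts of the proof.

\begin{itemize}
\item In Section~\ref{sec:experts}, we use a potential that is a \emph{linear combination of three values of the unmodified Hedge potential}. Its curvature is therefore a difference of two variances, which we compare in one line. The potential of \cite{Zha26} requires differentiating a variance twice under a moving distribution, and then controlling mixed moments of order up to four. The potential of \cite{TZ26} requires an implicitly defined center, a lemma on its uniqueness and fixed-point equation, and a Hessian computation for the modified weights. We need none of these steps, and the same lemma serves for experts and for OCO.

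\item In Section~\ref{sec:oco}, we prove the OCO lower bound with \emph{losses that have a common zero}. In \cite{Zha26} the comparator pays a positive loss, which must be balanced against the learner's. That takes random epochs of prescribed lengths, a binomial calculation, trigonometric estimates of the comparator's drift, and a second construction for short horizons. All four disappear from our proof.
\end{itemize}

\subsection{Related Works}

\paragraph{Optimal alternating regret.}
The closest works are \cite{Zha26,TZ26}, whose expert upper bounds are $10\log d$ and $8\log d$, respectively. We keep their common plan: correct the Hedge potential, read the strategy off its first derivative, and telescope a tangent-line inequality. Our correction is a finite-difference counterpart of Zhang's variance term, as Section~\ref{sec:expert-upper} explains. The expert lower bound is Zhang's halving construction, included for completeness. Both papers prove the OCO lower bound on a product of disks and discard the nonnegative terms $f_t(x_{t+1})$, as we do. The loss in the first case of Lemma~\ref{lem:arc} is Zhang's cap-shaped loss. Our step-by-step comparison of OCO lower bounds is with \cite{Zha26}. For the multiscale construction of \cite{TZ26}, we rely on its stated results and on its description in \cite{Zha26}.

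\paragraph{Online convex optimization.}
Hedge is due to \cite{LW94,FS97}. Comparing continuous exponential weights with a shrunken copy of the domain is a standard step \cite{BK99,HAK07}, also taken in \cite{Zha26,TZ26}. Adversaries that preserve a set of perfect comparators go back to mistake bounds \cite{Lit88}. Our variance comparison is the elementary one behind the Holley--Stroock perturbation principle \cite{HS87}. Sakaue~\cite{Sak26} shows that regret is bounded independently of $T$ when uniformly Lipschitz convex losses have a common minimizer. A lower bound of our kind must therefore use increasingly steep losses.

\paragraph{Alternating learning dynamics in games.}
By \cite[Theorems 1 and 2]{HLLZ25}, two alternating players with alternating regret at most $V_T$ approach a coarse correlated equilibrium at rate $\order(V_T/T)$. In zero-sum games their average strategies approach a Nash equilibrium at the same rate. Our algorithm thus recovers the equilibrium rates of \cite{Zha26,TZ26}. For unmodified alternating mirror descent in zero-sum self-play, Nan and Kroer~\cite{NK26} prove logarithmic regret. None of these results is used below.

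\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
We write $[d]=\{1,\dots,d\}$ and $(s)_+=\max\{s,0\}$. The probability simplex is $\Delta_d$, and $\log$ is the natural logarithm. Fix a probability space $(\Omega,\mu)$ and the learning rate
\[
\eta\triangleq\log(4/3),\qquad\text{so that}\qquad 2/\eta<7 .
\]
For a bounded measurable $A:\Omega\to\R$, the Hedge potential $F(A)$ and the Hedge distribution $q[A]$ are given by
\begin{equation}\label{eq:hedge}
F(A)\triangleq-\frac1\eta\log\E_\mu\bigl[e^{-\eta A}\bigr],
\qquad
\frac{\mathrm dq[A]}{\mathrm d\mu}\triangleq\frac{e^{-\eta A}}{\E_\mu[e^{-\eta A}]}.
\end{equation}
Inequalities between distributions refer to their densities. For bounded measurable $z$ we have the textbook identities
\begin{equation}\label{eq:derivatives}
\frac{\mathrm d}{\mathrm d\theta}F(A+\theta z)=\E_{q[A+\theta z]}[z],
\qquad
\frac{\mathrm d^2}{\mathrm d\theta^2}F(A+\theta z)=-\eta\Var_{q[A+\theta z]}(z),
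\end{equation}
whose verification is recalled in Appendix~\ref{app:prelim}.

\paragraph{Problem setting.}
Let $\cX\subseteq\R^d$ be compact and convex with nonempty interior. In round $t\in[T]$ the learner picks $x_t\in\cX$ and then observes a convex loss $f_t:\cX\to[-1,1]$. It picks one more point $x_{T+1}$ at the end. Each $x_t$ is a function of $f_1,\dots,f_{t-1}$ and the learner's random seed. An adaptive adversary may use the past, but not the fresh randomness of round $t$. The alternating regret is
\[
\AltReg_T\triangleq\sup_{u\in\cX}\sum_{t=1}^T\bigl(f_t(x_t)+f_t(x_{t+1})-2f_t(u)\bigr).
\]
Put $f_0=f_{T+1}=0$ and $L_t\triangleq\sum_{s=1}^tf_s$, so that $L_{-1}=L_0=0$ and $L_{T+1}=L_T$. Grouping the terms by action gives
\begin{equation}\label{eq:regroup}
\AltReg_T=\sum_{t=1}^{T+1}h_t(x_t)-2\inf_{u\in\cX}L_T(u),
\qquad
h_t\triangleq f_{t-1}+f_t=L_t-L_{t-2}.
\end{equation}

\paragraph{Expert problem.}
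Here the actions are distributions $p_t\in\Delta_d$, and the losses are $p\mapsto\ip p{\ell_t}$ with $\ell_t\in[-1,1]^d$. We identify each linear loss with its vector, viewed as a function on $[d]$. The infimum in \eqref{eq:regroup} is then $\min_iL_T(i)$.

\paragraph{Oblivious sequences.}
Both lower bounds use a standard observation. Fix a randomized learner. Once deterministic losses $f_1,\dots,f_{t-1}$ are specified, so is the \emph{law} of $x_t$. If we always choose $f_t$ from this law, and never look at the realized action, we obtain a deterministic sequence that can be written down before play. Such a sequence is oblivious.

\section{Alternating Regret in the Expert Problem}\label{sec:experts}

\subsection{Lower Bound}

We start with the halving construction of \cite{Zha26}, choosing the halves greedily instead of at random.

\begin{theorem}\label{thm:expert-lower}
Let $d\ge2$ and $T\ge\log_2d$. Every randomized learner has $\E[\AltReg_T]\ge\lfloor\log_2d\rfloor$ on some oblivious sequence of losses in $[-1,1]^d$.
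\end{theorem}

\begin{proof}
Let $n=\lfloor\log_2d\rfloor$, and let $S_0$ be a set of $2^n$ experts. For $t\le n$, split $S_{t-1}$ into equal halves and let $S_t$ be a half with $\E[p_t(S_t)]\le\frac12$. Let $\ell_t$ be $-1$ on $S_t$ and $+1$ elsewhere. For $t>n$, let $\ell_t=0$. Against the single expert in $S_n$, round $t\le n$ contributes $2(1-p_t(S_t))+2(1-p_{t+1}(S_t))$, which has expectation at least $1$.
\end{proof}

\subsection{Upper Bound}\label{sec:expert-upper}

For experts, $\mu$ is uniform on $\Omega=[d]$. We keep $(\Omega,\mu)$ general so that Section~\ref{sec:oco} can reuse the analysis.

\paragraph{Algorithm walkthrough.}
In round $t$ the learner forms two Hedge distributions. One ignores the latest loss $f_{t-1}$, and the other counts half of it. The learner extrapolates from the first through the second.

\begin{algorithm}[H]
\caption{Extrapolated Hedge}\label{alg:main}
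\DontPrintSemicolon
\KwIn{a probability space $(\Omega,\mu)$}
\For{$t=1,2,\dots$}{
Output $p_t=3\,q\bigl[L_{t-2}+\tfrac12f_{t-1}\bigr]-2\,q[L_{t-2}]$.\;
Observe $f_t:\Omega\to[-1,1]$.\;
}
\end{algorithm}

\paragraph{A symmetric-potential criterion.}
Think of the state before round $t$ as the unordered pair $\{L_{t-2},L_{t-1}\}$. By \eqref{eq:regroup}, the round adds $h_t$ to the first member and leaves the second alone. So we look for a \emph{symmetric} potential $\Phi(A,B)$ that is convex in $A$ and whose gradient in $A$ is a probability distribution. A learner who plays this gradient pays at most the increase of $\Phi$. We take
\begin{equation}\label{eq:potential}
\Phi(A,B)\triangleq6F\Bigl(\frac{A+B}2\Bigr)-2F(A)-2F(B).
\end{equation}

\paragraph{Intuition for the potential function.}
When $A$ moves, the midpoint moves at half the speed. The first term of \eqref{eq:potential} thus has weight $6/2$ in the gradient but only $6/4$ in the curvature. The gradient has total mass $3-2=1$, while the convex term $-2F(A)$ dominates the curvature because $2>3/2$.

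To see the connection with \cite{Zha26}, let $M=(A+B)/2$. Then $\Phi(A,B)-2F(M)$ is a second difference of $F$, equal to $\frac\eta2\Var_{q[M]}(B-A)$ to leading order. Zhang corrects the potential by a multiple of this variance. Using the second difference instead avoids the third and fourth derivatives of $F$.

\begin{lemma}\label{lem:step}
Let $A,A',B$ be bounded measurable functions with $\|A-B\|_\infty\le1$ and $\|A'-B\|_\infty\le1$. Then $p=3q[\frac{A+B}2]-2q[A]$ is a probability distribution, and
\[
\E_p[A'-A]\le\Phi(A',B)-\Phi(A,B).
\]
\end{lemma}

\begin{proof}
Let $z=A'-A$. For $\theta\in[0,1]$, put $A_\theta=A+\theta z$ and $M_\theta=(A_\theta+B)/2$. Then $\|M_\theta-A_\theta\|_\infty\le\frac12$. Replacing $A_\theta$ by $M_\theta$ therefore changes the numerator and the denominator of the density in \eqref{eq:hedge} by factors in $[e^{-\eta/2},e^{\eta/2}]$. Since $e^\eta=\frac43$,
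\begin{equation}\label{eq:ratio}
\tfrac34\,q[A_\theta]\le q[M_\theta]\le\tfrac43\,q[A_\theta].
\end{equation}
The left inequality at $\theta=0$ gives $p\ge\frac14q[A]\ge0$, and $p$ has total mass $1$. The right inequality gives, with $c=\E_{q[A_\theta]}[z]$,
\[
\Var_{q[M_\theta]}(z)\le\E_{q[M_\theta]}\bigl[(z-c)^2\bigr]\le\tfrac43\Var_{q[A_\theta]}(z).
\]
Let $G(\theta)=\Phi(A_\theta,B)$. By \eqref{eq:derivatives}, we have $G'(0)=\E_p[z]$ and
\[
G''(\theta)=2\eta\Var_{q[A_\theta]}(z)-\tfrac32\eta\Var_{q[M_\theta]}(z)\ge0 .
\]
Hence $G'(0)\le G(1)-G(0)$, which is the claim.
\end{proof}

\paragraph{Regret guarantee.}
Apply Lemma~\ref{lem:step} with $(A,B,A')=(L_{t-2},L_{t-1},L_t)$. It shows that $p_t$ is a distribution and, by the symmetry of $\Phi$, that $\E_{p_t}[h_t]\le\Phi(L_{t-1},L_t)-\Phi(L_{t-2},L_{t-1})$. Summing over $t$, we obtain for every loss sequence
\begin{equation}\label{eq:master}
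\sum_{t=1}^{T+1}\E_{p_t}[h_t]\le\Phi(L_T,L_T)-\Phi(0,0)=2F(L_T).
\end{equation}

\begin{theorem}\label{thm:expert-upper}
With $\mu$ uniform on $[d]$, Algorithm~\ref{alg:main} has $\AltReg_T\le7\log d$ for every $T$ and every adaptive sequence of losses in $[-1,1]^d$.
\end{theorem}

\begin{proof}
Keeping only the best expert's term in \eqref{eq:hedge} gives $F(L_T)\le\min_iL_T(i)+\frac1\eta\log d$. By \eqref{eq:regroup} and \eqref{eq:master}, $\AltReg_T\le\frac2\eta\log d\le7\log d$.
\end{proof}

\section{Alternating Regret for Online Convex Optimization}\label{sec:oco}

\subsection{Lower Bound}\label{sec:oco-lower}

In the halving construction, every surviving expert has been optimal in every past round. We keep this property on the unit disk $\cD\subseteq\R^2$, where the survivors form an arc of the boundary. The learner then faces a dilemma. If it plays close to the arc, we charge it a constant and keep a constant fraction of the arc. If it stays away, we charge it a small amount and keep the whole arc, so we can repeat the charge for as long as it stays away.

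By an \emph{arc} we mean a closed arc of the unit circle, with distinct endpoints, that is at most a semicircle. Its \emph{width} is the distance between its endpoints $a$ and $b$. At any other point of the arc, the chord $ab$ subtends a right or obtuse angle. Hence
\begin{equation}\label{eq:thales}
\|x-a\|_2^2+\|x-b\|_2^2\le\|a-b\|_2^2\qquad\text{for every $x$ on the arc.}
\end{equation}

\begin{lemma}\label{lem:arc}
Let $I$ be an arc of width $w$, and let $X$ be a random point of $\cD$. There are a continuous convex $f:\cD\to[0,1]$ and an arc $I'\subseteq I$, depending only on $I$ and the law of $X$, such that $f$ vanishes on $I'$ and one of the following holds:
\begin{itemize}
\item \emph{(Cut)} $I'$ has width $w/10$, and $\E[f(X)]\ge1/4$.
\item \emph{(Wait)} $I'=I$, and $\E[f(X)]\ge w^2/40$.
\end{itemize}
\end{lemma}

\begin{proof}
For a unit vector $v$, the affine function $g_v(x)=2-2\ip vx$ maps $\cD$ into $[0,4]$ and equals $\|x-v\|_2^2$ on the unit circle. Let $a$ and $b$ be the endpoints of $I$.

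Suppose first that one endpoint, say $a$, has $\E[g_a(X)]\le0.6w^2$. Take
\[
f=\Bigl(1-\frac{g_a}{0.8w^2}\Bigr)_+,
\]
so that $\E[f(X)]\ge1-\frac{0.6}{0.8}=\frac14$. Let $I'$ be the subarc of width $w/10$ that ends at $b$. Every $x\in I'$ is within $0.1w$ of $b$, and hence at least $0.9w$ from $a$. Thus $g_a(x)\ge0.81w^2$ and $f(x)=0$.

Otherwise $\E[g_a(X)+g_b(X)]\ge1.2w^2$. Take
\[
f=\tfrac18\bigl(g_a+g_b-w^2\bigr)_+,
\]
so that $\E[f(X)]\ge0.2w^2/8=w^2/40$. This function vanishes on $I$ by \eqref{eq:thales}.

In both cases $f$ is the positive part of an affine function and takes values in $[0,1]$.
\end{proof}

\begin{theorem}\label{thm:oco-lower}
Let $d\ge2$ and $m=\lfloor d/2\rfloor$. Let $\cX=\cD^m$ for even $d$, and $\cX=\cD^m\times[-1,1]$ for odd $d$. For every $T\ge1$ and every randomized learner, some oblivious sequence of continuous convex losses $f_t:\cX\to[0,1]$ gives
\[
\E[\AltReg_T]\ge\frac d{90}\log\Bigl(1+\frac Td\Bigr).
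\]
\end{theorem}

\begin{proof}
Maintain one arc in each of the $m$ disks, initially a semicircle, which has width $2$. In round $t$, select a disk whose arc $I$ is widest. Apply Lemma~\ref{lem:arc} to $I$ and the component of $x_t$ in that disk. Let $f_t$ be the resulting function of that component, and replace $I$ by $I'$. Only the law of $x_t$ is used, so the sequence is oblivious.

The arcs only shrink, so a point of $\cX$ whose disk components lie on the final arcs has zero loss in every round. As the losses are nonnegative,
\[
\E[\AltReg_T]\ge\Lambda\triangleq\sum_{t=1}^T\E[f_t(x_t)].
\]
Let $K$ be the total number of cuts, which is deterministic. At any time some arc has been cut at most $K/m$ times, so the selected arc always has width $w\ge2\cdot10^{-K/m}$. Every round contributes at least $w^2/40$ to $\Lambda$, including the cuts, because $w^2/40\le1/10<1/4$. Therefore
\[
\Lambda\ge\frac K4\qquad\text{and}\qquad\Lambda\ge\frac T{10}\,100^{-K/m}.
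\]
With $y=\Lambda/m$, these two bounds give $T/m\le10y\cdot100^{4y}$, and so
\[
1+\frac Tm\le(1+10y)\,100^{4y}\le e^{(10+4\log100)y}\le e^{30y}.
\]
Thus $\Lambda\ge\frac m{30}\log(1+\frac Tm)$. The theorem follows from $d/3\le m\le d$.
\end{proof}

As in the theorem statements of \cite{Zha26,TZ26}, the hard sequence depends on the learner. Appendix~\ref{app:oco} notes that one distribution over such sequences is hard for all learners at once.

\subsection{Upper Bound: Continuous Extrapolated Hedge}\label{sec:oco-upper}

Run Algorithm~\ref{alg:main} with $\Omega=\cX$ and $\mu$ uniform on $\cX$. Following \cite{Zha26}, we let $x_t$ be either the mean of $p_t$ (Option~I) or a fresh sample from $p_t$ (Option~II).

\begin{theorem}\label{thm:oco-upper}
On any $d$-dimensional compact convex set, for every $T\ge1$ and every adaptive sequence of convex losses with values in $[-1,1]$, Option~I guarantees
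\[
\AltReg_T\le11\,d\log\Bigl(1+\frac Td\Bigr).
\]
Option~II guarantees the same bound in expectation.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:oco-upper}}

Inequality \eqref{eq:master} already covers this setting, so it remains to bound $F(L_T)$ by the usual volume argument. The losses need not be continuous on the boundary of $\cX$; see Appendix~\ref{app:oco}.

\begin{proof}[Proof of Theorem~\ref{thm:oco-upper}]
Fix $u\in\cX$ and let $\delta=d/(d+T)$. The set $(1-\delta)u+\delta\cX\subseteq\cX$ has $\mu$-measure $\delta^d$. On this set, convexity and $|f_t|\le1$ give $f_t\le f_t(u)+2\delta$ for every $t$. Restricting the expectation in \eqref{eq:hedge} to it yields
\[
F(L_T)\le L_T(u)+2T\delta+\frac d\eta\log\frac1\delta .
\]
Now $T\delta=d(1-\delta)\le d\log\frac1\delta$ and $\frac1\delta=1+\frac Td$. Since $u$ was arbitrary, \eqref{eq:master} gives, for every realized loss sequence,
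\[
\sum_{t=1}^{T+1}\E_{p_t}[h_t]-2\inf_{u\in\cX}L_T(u)
\le\Bigl(4+\frac2\eta\Bigr)d\log\Bigl(1+\frac Td\Bigr)
\le11\,d\log\Bigl(1+\frac Td\Bigr).
\]
Under Option~I, Jensen's inequality gives $h_t(x_t)\le\E_{p_t}[h_t]$. Under Option~II, $x_t$ has law $p_t$ given $f_1,\dots,f_t$, so $h_t(x_t)$ and $\E_{p_t}[h_t]$ have the same expectation. In either case \eqref{eq:regroup} completes the proof.
\end{proof}

Theorems~\ref{thm:expert-lower}, \ref{thm:expert-upper}, \ref{thm:oco-lower} and~\ref{thm:oco-upper} together prove Theorem~\ref{thm:main}.

\section{Conclusion}

We have derived the minimax rates of Zhang and of Tao and Zheng from two elementary lemmas. The first shows that an extrapolation of two Hedge distributions is the partial gradient of a symmetric potential that is convex in each argument on the relevant region. The second shows that an adversary on the disk can always charge the learner while preserving an arc of perfect comparators. The first lemma depends mainly on the gradient and Hessian of $F$ changing little over half a step. It would be interesting to see which other regularizers admit the same extrapolation, particularly ones that avoid integration over $\cX$.

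\appendix

\section{Omitted Details in Section~\ref{sec:prelim}}\label{app:prelim}

To verify \eqref{eq:derivatives}, let $Z(\theta)=\E_\mu[e^{-\eta(A+\theta z)}]$ and $q=q[A+\theta z]$. Since $A$ and $z$ are bounded, we may differentiate under the expectation. This gives $Z'/Z=-\eta\E_q[z]$ and $Z''/Z=\eta^2\E_q[z^2]$. Hence $(\log Z)'=-\eta\E_q[z]$ and $(\log Z)''=\eta^2\Var_q(z)$. Dividing by $-\eta$ proves both identities.

\section{Omitted Details in Section~\ref{sec:oco}}\label{app:oco}

\paragraph{Losses that are discontinuous on the boundary.}
A bounded convex function on $\cX$ is continuous on the interior, and the boundary has volume zero. The function is therefore Lebesgue measurable, which is all that \eqref{eq:master} needs. Since $p_t$ has a density, its mean lies in the interior of $\cX$. There $h_t$ has a subgradient, so Jensen's inequality applies.

\paragraph{One hard distribution for all learners.}
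This observation is not needed for Theorem~\ref{thm:main}. With ties broken by a fixed rule, the proof of Theorem~\ref{thm:oco-lower} always outputs a member of a fixed family of at most $3^T$ sequences. Associate with each randomized learner its vector of expected regrets on this family. These vectors form a convex set, because learners can be mixed. By the theorem, this set misses the open orthant in which every coordinate is below $\frac d{90}\log(1+\frac Td)$. A separating hyperplane has a nonnegative normal. After normalization, that normal is a distribution over sequences under which every learner suffers at least this expected regret.

\section*{AI Methodology Statement}
This paper, including its proofs, was produced by an AI model. The proofs have not been refereed or formally verified.

\end{document}
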